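# A Short Convergence Proof for the Primal-Dual Method with Changing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Konnov's convergence theorem for the primal-dual method with changing affine constraints. All its assertions follow from one inequality, which is obtained by adding the optimality condition of the primal step to an identity for the dual step. A few more lines show that the whole iteration sequence converges under the same assumptions. We also indicate consequences for multi-agent optimization.

**Key words:** Convex optimization, changing constraints, primal-dual method, saddle points, multi-agent optimization.

*MS Classification:* 65K05, 90C25, 68W15

## 1 Introduction

A convex optimization problem with affine constraints has the form

$$\min\{f(x) \mid x\in X,\ Ax=b\}. \tag{1}$$

In decentralized systems only some of the equations may be available at a given moment, for instance those corresponding to the working links of a network, and this selection need not stabilize. Konnov [1] adapted the primal-dual method of Antipin [2] (see also Chen and Teboulle [3]) to this situation. His main theorem [1, Theorem 1] concerns the case where all the selected problems have a common saddle point. It states that the iterates have limit points, that each limit point is a saddle point for some selection, and that the iterates converge if one of the limit points is a common saddle point.

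In this paper we prove this theorem from a single inequality. The simplification comes from the fact that the dual feasible sets are subspaces. The dual steps are therefore linear and need no proximal estimates, even when the constraints change. We then show that the iterates converge without the extra condition on a limit point, and apply this result to multi-agent problems. Our inequality is related to the hybrid proximal extragradient estimates [4, 5], and the additional convergence argument is adapted from [6]. A comparison with earlier proofs is given at the end of Section 4.

## 2 The problem with changing constraints and its saddle points

Let the system $Ax=b$ in (1) consist of blocks $A_ix=b_i$, $i\in L=\{1,\dots,l\}$, where $x\in\mathbb R^N$ and $b_i\in\mathbb R^n$. For $I\subseteq L$, the subsystem formed by the blocks $i\in I$ is written $A_Ix=b_I$. Vector norms are Euclidean, matrix norms are spectral, and $\|A_\varnothing\|=0$. We keep the standing assumptions of [1].

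**(A1)** The set $X\subseteq\mathbb R^N$ is convex and closed, and problem (1) has a solution.

**(A2)** The function $f:\mathbb R^N\to\mathbb R$ is convex (hence continuous).

Set

$$\mathcal L(x,y)=f(x)+\langle y,Ax-b\rangle,\qquad Y_I=\{y\in\mathbb R^{ln}\mid y_i=\mathbf 0\ \text{ for } i\notin I\}.$$

The saddle point set $W_I^*$ consists of the pairs $w^*=(x^*,y^*)\in X\times Y_I$ such that

$$\mathcal L(x^*,y)\le \mathcal L(x,y^*)\qquad \forall (x,y)\in X\times Y_I. \tag{2}$$

Taking $x=x^*$ or $y=y^*$ shows that (2) is equivalent to the usual condition $\mathcal L(x^*,y)\le\mathcal L(x^*,y^*)\le\mathcal L(x,y^*)$. We write $W^*=W_L^*$.

This definition is all that Theorems 1 and 2 require. The rest of this section serves only for their applications.

Since $Y_I$ is a subspace, $(x^*,y^*)\in W_I^*$ if and only if

$$y^*\in Y_I,\qquad A_Ix^*=b_I,\qquad x^*\ \text{minimizes}\ \mathcal L(\cdot,y^*)\ \text{on}\ X. \tag{3}$$

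In particular, the first component of a point of $W^*$ solves (1). Following [1], we call $I\subseteq L$ *basic* if every solution $x\in\mathbb R^N$ of $A_Ix=b_I$ satisfies $Ax=b$.

**Lemma 1.**

*(i) If $W^*\ne\varnothing$ and $I$ is basic, then the sets $W_J^*$ with $I\subseteq J\subseteq L$ have a common point.*

*(ii) If a minimizer $x^*$ of $f$ on $X$ satisfies $Ax^*=b$, then $(x^*,\mathbf 0)\in W_J^*$ for all $J\subseteq L$.*

**Proof.** For (i), take $(x^*,y^*)\in W^*$. If $A_Ih=\mathbf 0$, then $A_I(x^*+h)=b_I$, hence $Ah=\mathbf 0$. Thus $A^\top y^*$ is orthogonal to $\ker A_I$, so $A^\top y^*=A^\top u$ for some $u\in Y_I$. Since $b=Ax^*$, we have $\mathcal L(\cdot,u)=\mathcal L(\cdot,y^*)$, and (3) gives $(x^*,u)\in W_J^*$ for all $J\supseteq I$. Part (ii) is immediate from (3). $\square$

It is stated in [1] that (A1)–(A2) imply $W^*\neq\varnothing$. This requires a constraint qualification, such as the existence of a feasible point in the relative interior of $X$; see [7, Theorem 28.2]. Indeed, let $X$ be the closed unit disc in $\mathbb R^2$, $f(x)=x_1$, $n=1$, $l=2$, and let both equations be $x_2=1$. The only feasible point is $x^*=(0,1)$. For any $y$, setting $t=y_1+y_2$ gives

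$$\min_{x\in X}\mathcal L(x,y)=-\sqrt{1+t^2}-t<0=\mathcal L(x^*,y).$$

Hence $W^*=\varnothing$, although (A1)–(A2) hold and $\{1\}$ is basic. This does not affect the main theorem of [1], which assumes the existence of saddle points explicitly.

## 3 The primal-dual method and its convergence

We write $A_{(k)}$, $Y_{(k)}$, $W^*_{(k)}$ for $A_{I_k}$, $Y_{I_k}$, $W^*_{I_k}$, and denote by $P_k$ the orthogonal projector onto $Y_{(k)}$. The method of [1] is the following.

**Method (PDM).** Start from $w^0=(x^0,y^0)\in X\times Y_{(0)}$, where $I_0\subseteq L$. For $k=1,2,\dots$, find $w^k=(x^k,y^k)$ in four steps.

*Step 1:* Select $I_k\subseteq L$ and $\lambda_k>0$.

*Step 2:* $p^k=P_k[y^{k-1}+\lambda_k(Ax^{k-1}-b)]$.

*Step 3:* $x^k=\operatorname{argmin}\{\mathcal L(x,p^k)+\frac1{2\lambda_k}\|x-x^{k-1}\|^2\mid x\in X\}$.

*Step 4:* $y^k=P_k[y^{k-1}+\lambda_k(Ax^k-b)]$.

We suppose that there are numbers $\tau>0$ and $\theta\in(0,1)$ such that

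$$\lambda_k\ge\tau,\qquad \lambda_k\|A_{(k)}\|\le\theta,\qquad k=1,2,\dots \tag{4}$$

The stepsize rule of [1] is the particular case $\tau\in(0,1)$, $\theta=\sqrt{(1-\tau)/2}$. Subtracting Step 2 from Step 4 gives

$$\|y^k-p^k\|=\lambda_k\|A_{(k)}(x^k-x^{k-1})\|\le\theta\|x^k-x^{k-1}\|. \tag{5}$$

Set $d^k=w^k-w^{k-1}$.

**Proposition 1.** *Let (A1)–(A2) and (4) hold. Then every $w=(x,y)\in X\times Y_{(k)}$ satisfies*

$$2\lambda_k\{\mathcal L(x^k,y)-\mathcal L(x,p^k)\}\le\|w^{k-1}-w\|^2-\|w^k-w\|^2-(1-\theta)\|d^k\|^2. \tag{6}$$

**Proof.** The optimality condition in Step 3 is

$$\lambda_k\{\mathcal L(x^k,p^k)-\mathcal L(x,p^k)\}\le\langle x^k-x^{k-1},x-x^k\rangle$$

(compare $x^k$ with $x^k+t(x-x^k)$, use convexity, and let $t\downarrow0$). By Step 4, the vector $y^k-y^{k-1}-\lambda_k(Ax^k-b)$ is orthogonal to $Y_{(k)}$, which contains $y-p^k$. Hence

$$\lambda_k\{\mathcal L(x^k,y)-\mathcal L(x^k,p^k)\}=\langle y^k-y^{k-1},y-p^k\rangle .$$

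Adding the two relations, we see that the left-hand side of (6) is at most

$$2\langle d^k,w-w^k\rangle+2\langle y^k-y^{k-1},y^k-p^k\rangle .$$

The first term equals $\|w^{k-1}-w\|^2-\|w^k-w\|^2-\|d^k\|^2$. By (5), the second is at most $2\theta\|y^k-y^{k-1}\|\,\|x^k-x^{k-1}\|\le\theta\|d^k\|^2$. $\square$

The proof does not require $y^{k-1}\in Y_{(k)}$, so a change of constraints needs no separate treatment. We now obtain [1, Theorem 1] by using (6) first at a saddle point and then at an arbitrary point.

**Theorem 1.** *Let (A1)–(A2) and (4) hold, and let*

$$S=\bigcap_{k=1}^\infty W^*_{(k)}\ne\varnothing. \tag{7}$$

*Then:*

*(i) the sequence $\{w^k\}$ is bounded, hence it has limit points;*

*(ii) each limit point $\bar w$ lies in $W_I^*$ for some $I\subseteq L$; more precisely, if $w^{k_s}\to\bar w$ with $k_s\to\infty$, then $\bar w\in W^*_{(k_s)}$ for some $s$;*

*(iii) if a limit point $\bar w$ lies in $S$, then $w^k\to\bar w$.*

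**Proof.** By (2), the left-hand side of (6) is nonnegative for $w\in W^*_{(k)}$. Thus

$$\|w^k-w\|^2+(1-\theta)\|d^k\|^2\le\|w^{k-1}-w\|^2\qquad\forall w\in W^*_{(k)}. \tag{8}$$

So the distance from $w^k$ to any point of $S$ is nonincreasing, which gives (i) and (iii). Summing (8) at a point of $S$ also gives $d^k\to\mathbf 0$.

For (ii), since $L$ is finite, we may pass to a subsequence on which $I_{k_s}$ is a fixed set $I$. Then $\bar w=(\bar x,\bar y)$ lies in the closed set $X\times Y_I$. Also $w^{k_s-1}\to\bar w$, and $p^{k_s}\to\bar y$ by (5). Fix $w\in X\times Y_I$. The right-hand side of (6) tends to zero along $k=k_s$. Dividing by $2\lambda_k\ge2\tau$ and passing to the limit, we obtain $\mathcal L(\bar x,y)\le\mathcal L(x,\bar y)$, which is (2). $\square$

This completes the proof of the main theorem of [1]. Next we show that the condition in (iii) is unnecessary. We adapt the argument used by Elsner, Koltracht and Neumann [6] for products of paracontractions.

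**Theorem 2.** *Under the assumptions of Theorem 1, the sequence $\{w^k\}$ converges, and its limit belongs to $W^*_{(k)}$ for all sufficiently large $k$.*

**Proof.** Take a subsequence $w^{j_s}\to\bar w$ and set $K=\{k\ge1\mid\bar w\notin W^*_{(k)}\}$. Suppose that $K$ is infinite, and let $k_s$ be its first element greater than $j_s$. Inequality (8) applies to $w=\bar w$ for $j_s<k<k_s$, hence

$$\|w^{k_s}-\bar w\|\le\|d^{k_s}\|+\|w^{k_s-1}-\bar w\|\le\|d^{k_s}\|+\|w^{j_s}-\bar w\|\to0 .$$

By Theorem 1 (ii), some $k_s$ is not in $K$, a contradiction. Therefore $K$ is finite. By (8), the distance $\|w^k-\bar w\|$ is then eventually nonincreasing. It tends to zero along $\{j_s\}$, so $w^k\to\bar w$. $\square$

We can now give conditions for convergence to a solution of the full problem. Let $I_\infty$ denote the set of indices that belong to infinitely many $I_k$.

**Theorem 3.** *Let (A1)–(A2) and (4) hold, together with one of the following conditions:*

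*(a) $W^*\ne\varnothing$ and all the sets $I_k$ contain a fixed basic set;*

*(b) some minimizer of $f$ on $X$ satisfies $Ax=b$, and $I_\infty$ is basic.*

*Then $\{w^k\}$ converges to a point of $W^*$.*

**Proof.** In both cases $I_\infty$ is basic, and (7) holds by Lemma 1. By Theorem 2 and (3), $w^k\to(\bar x,\bar y)$, where $\bar x$ minimizes $\mathcal L(\cdot,\bar y)$ on $X$ and $A_i\bar x=b_i$ for all $i\in I_\infty$. Hence $A\bar x=b$, and (3) holds with $I=L$. $\square$

These results also cover the other two theorems of [1]. Case (a) gives both parts of [1, Theorem 2] once the assumption $W^*\neq\varnothing$ is made explicit; the example in Section 2 shows that it cannot be omitted. Case (b) gives parts (ii) and (iii) of [1, Theorem 3], since $I_\infty$ is basic whenever every $I_k$ is basic. Part (i) of that theorem follows from Lemma 1 (ii) and Theorem 1.

## 4 Application to multi-agent optimization problems

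Suppose that $m\ge 2$ agents have to solve the problem

$$\min\Big\{\sum_{j=1}^m f_j(v)\ \Big|\ v\in\bigcap_{j=1}^m X_j\Big\}, \tag{9}$$

where agent $j$ holds a convex function $f_j:\mathbb R^n\to\mathbb R$ and a closed convex set $X_j\subseteq\mathbb R^n$. As in [1], give each agent a copy $x_j$ of $v$ and set

$$f(x)=\sum_{j=1}^m f_j(x_j),\qquad X=X_1\times\dots\times X_m .$$

Each possible link $i=(s,t)\in L$ carries the equation $A_ix=x_s-x_t=\mathbf 0$, and $I_k$ is the set of links active at iteration $k$. Then (PDM) becomes the decentralized method (PDMI) of [1].

A set of links $I$ is basic if it connects all the agents. If its vertex degrees do not exceed $\Delta$, then

$$\|A_Ix\|^2\le2\sum_{(s,t)\in I}(\|x_s\|^2+\|x_t\|^2)\le2\Delta\|x\|^2 .$$

Hence Theorem 3 yields the following result.

**Corollary 1.** *Let the vertex degrees of all the active graphs be at most $\Delta$, and let $\lambda_k=\lambda\in(0,1/\sqrt{2\Delta})$. Suppose that one of the following conditions holds:*

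*(a) $W^*\ne\varnothing$ and a fixed set of links connecting all the agents is always active;*

*(b) some point $v$ minimizes $f_j$ on $X_j$ for every $j$, and the links that are active infinitely often connect all the agents.*

*Then all the sequences $\{x_j^k\}$, $j=1,\dots,m$, converge to the same solution of (9).*

Case (b) covers consistent systems of convex inequalities $h_j(v)\le0$, with $X_j=\mathbb R^n$ and $f_j=\max\{h_j,0\}$. In this case the network may be disconnected at every iteration, and no bound is needed on the time between activations of a link.

We conclude by comparing our argument with earlier ones. The only previous proof for changing constraints that we know is that of [1], which follows the scheme of [2, 3]. It applies a three-point proximal lemma three times to obtain a descent estimate with three residuals. It then applies the lemma twice more to identify limit points, taking a separate limit for each saddle point inequality. The proof above uses one optimality condition, one residual $d^k$ and one passage to the limit, because (6) serves for both descent and identification.

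For fixed constraints, the closest analysis is that of Solodov [5], who placed the method of [3] in the hybrid proximal framework of Solodov and Svaiter [4]. Relation (5) plays the role of their relative error condition, and (8) is a variant of their descent estimate; see also [8, Lemma 2.9]. That approach passes through a maximal monotone operator and the closedness of its graph, neither of which is needed here. One-step bounds for the Lagrangian gap, of the same kind as (6), are a standard tool for ergodic rates; see e.g. [9].

Other short treatments identify the method of [3] with a preconditioned proximal point method [10] or with a proximal method of multipliers [11, 12]. They also enlarge the stepsize range, so the range (4) is not new for fixed constraints. However, their norms are built from the stepsize and the constraint matrix, both of which vary in (PDM), so they do not directly give Theorem 1. Inequality (6) uses the same Euclidean norm at every iteration.
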